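# A Short Proof of the Convergence of Sample Eigenvalues and Eigenvectors for Ultra-High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Summary

Lee, Zou & Wright (2014) found the limits of the sample eigenvalues and eigenvectors in a spiked model when the sample size and the ratio of dimension to sample size both diverge. We give a short, self-contained proof of their theorem, assuming only four moments and placing no restriction on how fast the ratio grows. A single inequality for a smoothed largest eigenvalue controls both edges of the noise spectrum, and the rest is linear algebra. No result from random matrix theory is used. The proof also replaces their two sphericity conditions by one weaker condition.

**Some key words:** Barrier Method; Principal Component Analysis; Random Matrix; Spiked Model

## 1. Introduction

Genomic studies routinely apply principal component analysis to data in which the number of features, $p$, exceeds the number of samples, $n$, by orders of magnitude. The sample eigenvalues and eigenvectors can then be far from their population counterparts, and it is useful to know both the size of the discrepancy and the reason for it.

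Marčenko & Pastur (1967) described the sample spectrum when $p/n$ has a finite limit. For the spiked model of Johnstone (2001), the leading eigenvalues and eigenvectors in that regime were studied by Baik & Silverstein (2006) and Paul (2007). Jung & Marron (2009) instead held $n$ fixed. Lee et al. (2014) connected the two regimes by letting $n$ and $p/n$ both diverge, and showed that the limits are governed by the ratio of each spike to $p/n$.

The difficulty in their theorem is to show that the non-spiked components contribute nearly a multiple of the identity, in operator norm, to the $n\times n$ Gram matrix. Even for equal non-spiked eigenvalues, the Frobenius norm gives this only when $n^2/p\to0$, and the usual covering argument needs light tails. With four moments and slowly growing $p/n$, one ordinarily appeals to a substantial theorem on extreme eigenvalues, such as that of Bai & Yin (1993) or Chen & Pan (2012).

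In this paper, we prove the required bound directly. We add the features one at a time and follow a smoothed largest eigenvalue that comes from the work of Allen-Zhu et al. (2015) on graph sparsification. This quantity is defined by a minimization, and its first-order condition is exactly the variance bound that Chebyshev's inequality needs.

## 2. Method

### 2.1. General Setting

Let $n\to\infty$ and $\gamma=p/n\to\infty$ as $p\to\infty$. The data matrix is $X=E_p\Lambda^{1/2}Z$, where $E_p=(e_1,\ldots,e_p)$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\cdots\ge\lambda_p\ge0$. Both are nonrandom and depend on $p$. The entries $z_{ij}$ of the $p\times n$ matrix $Z$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and finite fourth moment. The matrix $S=n^{-1}XX^T$ has eigenvalues $d_1\ge\cdots\ge d_p$ and unit eigenvectors $u_1,\ldots,u_p$.

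The number of spikes, $m$, is fixed. Put

$$
c_v=\frac{\lambda_v}{\gamma},\qquad \bar\lambda=\frac1{p-m}\sum_{v>m}\lambda_v,\qquad \phi(k)=\frac1{p-m}\sum_{v>m}(\lambda_v-\bar\lambda)^k .
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\ell_v(H)$ for the $v$th largest eigenvalue of a symmetric matrix $H$.

The statement in Lee et al. (2014) leaves three conventions implicit, and a convention is needed in each case for it to be true.

First, $\sigma^2$ is the noise level, so that $\bar\lambda\to1$. We assume this throughout. Without a normalization, doubling $\Lambda$ would preserve the hypotheses and double the limit of $d_{m+1}/\gamma$.

Second, assertions about all $v$ concern $v\le n$. For $v>n$, the eigenvalue $d_v$ is zero and $u_v$ is an arbitrary null vector.

Third, the ordering $c_m<\cdots<c_1$ must not degenerate too quickly. We call the spikes *distinct* if $c_k/c_v$ is bounded away from one for all $k\ne v$ in $\{1,\ldots,m\}$. This is the usual reading, and it matters only for the individual eigenvectors. Proposition 1 covers closer spikes, down to the point at which the conclusion becomes false.

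### 2.2. Main Results

Lee et al. (2014) assume one of the first two conditions below. Each implies the third, which is all that we use.

*Condition 1.* $\phi(2)=o(n^{-2}p)$.

*Condition 2.* $\phi(2)=o(n^{-3/2}p)$, $\phi(4)=O(1)$ and $\phi(4)=o(n^{-4}p^3)$.

*Condition 3.* $\lambda_{m+1}=o(\gamma)$.

The following contains their Theorem 1. All limits of random quantities are in probability.

**Theorem 1.** *Suppose that $c_1\asymp\cdots\asymp c_m$ and that one of Conditions 1–3 holds.*

*(i) If $c_m$ is bounded away from zero, then $\max_{m<v\le n}|d_v/\gamma-\sigma^2|\to0$ and, for $v\le m$,*

$$
\frac{d_v}{\lambda_v}-\sigma^2\,\frac{c_v+1}{c_v}\to0,\qquad \sum_{k=1}^m\langle e_k,u_v\rangle^2-\frac{c_v}{c_v+1}\to0. \tag{1}
$$

*For distinct spikes, moreover,*

$$
|\langle e_v,u_v\rangle|-\Big(\frac{c_v}{c_v+1}\Big)^{1/2}\to0. \tag{2}
$$

*(ii) If $c_1=o(1)$, then $\max_{v\le n}|d_v/\gamma-\sigma^2|\to0$, and $\langle e_v,u_v\rangle\to0$ for every $v\le n$, where $v$ may depend on $p$.*

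The whole proof is in Sections S1–S3 of the Supplementary Material below. Its main step is the next lemma, which shows that the noise raises each of the first $n$ sample eigenvalues by about $\sigma^2\gamma$.

**Lemma 1.** *Let $z_1,\ldots,z_N$ be random vectors in $\mathbb R^n$ whose $Nn$ entries are independent, with mean zero, variance one and fourth moment at most $\kappa$, where $\kappa\ge3$. For any constants $a_1,\ldots,a_N\ge0$,*

$$
E\Big\|\sum_i a_i(z_iz_i^T-I)\Big\|\le16\,n\max_i a_i+19\Big(\kappa n\sum_i a_i^2\Big)^{1/2}.
$$

The remaining two results are complements and play no part in the proof of Theorem 1. The first determines how close the spikes may be.

**Proposition 1.** *In Theorem 1(i), the limit (2) holds whenever $n^{1/2}|c_k/c_v-1|\to\infty$ for every $k\le m$ other than $v$. For Gaussian data, this condition is also necessary.*

The second recovers Theorem 2 of Lee et al. (2014). Let $p_v=X^Te_v$ and $\hat p_v=X^Tu_v$ be the population and sample score vectors, and let $\hat q_v=x_{\rm new}^Tu_v$ be the predicted score of an independent observation from the same population. We choose $u_v$ as a measurable function of $S$, with $\langle e_v,u_v\rangle\ge0$.

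**Theorem 2.** *In Theorem 1(i), let $v\le m$ satisfy the condition of Proposition 1. Then $\mathrm{corr}(p_v,\hat p_v)\to1$ and, for every $j\le n$,*

$$
\{E(\hat q_v^2)/E(\hat p_{vj}^2)\}^{1/2}-c_v/(c_v+1)\to0.
$$

These are proved in Sections S4 and S5.

### 2.3. Comparisons to existing proofs

Passing to the Gram matrix and treating its noise part as a perturbation is standard; see Jung & Marron (2009), Yata & Aoshima (2012) and Shen et al. (2016). Shen et al. (2013) obtained limits like those in Theorem 1(i) for Gaussian data. Fan & Wang (2015) added rates and limiting distributions for sub-Gaussian data with bounded non-spiked eigenvalues, and Seo (2026) studied a generalized spiked model with $p$ growing as a power of $n$.

The original proof of Theorem 1 is in an online supplement that we have not seen. Any proof, however, must show that $\ell_1(p^{-1}Z^TZ)\to\sigma^2$ under four moments, since this is part (ii) with $\Lambda=\mathrm{diag}(2,1,\ldots,1)$, up to a negligible rank-one term. We therefore compare methods for this step, which is where the simplification lies.

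Bai & Yin (1993), for a finite limit of $\gamma$, and Chen & Pan (2012), for $\gamma\to\infty$, truncate the entries and count graphs to bound traces of high powers. They identify the exact spectral edge, which is more than Theorem 1 needs.

Srivastava & Vershynin (2013) avoid combinatorics by randomizing the barrier method of Batson et al. (2012). We take from them the plan of bounding the expected increment of a smoothed edge under rank-one updates. Their edge is a level point of the trace of the resolvent, so each update requires constructing an admissible shift. The two edges need separate arguments, and their result for independent entries assumes more than four moments. Chafaï & Tikhomirov (2018) recover the Bai–Yin theorem by adding a second sequence of corrective shifts. Webb & Lynch-Davies (2026), who obtain sharp sub-Gaussian tail bounds, use such corrections to control the Frobenius norm of the resolvent.

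The function $F$ in Section S2 is instead the dual form of the $\ell_{1/2}$-regularized largest eigenvalue. Its increment bound when $q\le1/2$ is the one-step form of Theorem 3.2 of Allen-Zhu et al. (2015), who choose their updates so that this restriction always holds. Our contribution is to handle random updates that can violate it. Minimization fixes the Frobenius norm of the resolvent, which makes violations so rare that the trivial bound on the increment suffices for them. The proof thus needs no truncation, covering, graph counting or sequence of shifts, and one calculation covers both edges and unequal weights.

## Supplementary Material

Dividing $Z$ by $\sigma$, we take $\sigma=1$, and put $\kappa=\max\{3,E(z_{11}^4)\}$. We use Weyl's inequality in the form $|\ell_v(H+D)-\ell_v(H)|\le\|D\|$.

### S1. Sphericity conditions

For even $k$ we have $|\lambda_{m+1}-\bar\lambda|^k\le p\,\phi(k)$. The right side is $o(\gamma^k)$ for $k=2$ under Condition 1, and for $k=4$ under Condition 2. Since $\bar\lambda\to1$ and $\gamma\to\infty$, either condition implies Condition 3.

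### S2. Proof of Lemma 1

Let $z$ be one of the vectors, with coordinates $\xi_1,\ldots,\xi_n$. For a fixed symmetric matrix $A$, we have $E(z^TAz)=\operatorname{tr}A$ and

$$
\operatorname{var}(z^TAz)=\sum_j\{E(\xi_j^4)-1\}A_{jj}^2+2\sum_{j\ne k}A_{jk}^2\le(\kappa-1)\operatorname{tr}(A^2). \tag{3}
$$

In particular, $E\{(z^TAz)^2\}\le\kappa(\operatorname{tr}A)^2$ when $A$ is nonnegative definite.

*The smoothed eigenvalue.* For a symmetric $n\times n$ matrix $H$, define

$$
F(H)=\min_{t>\ell_1(H)}\big[\,t+n^{-1}\operatorname{tr}\{(tI-H)^{-1}\}\big].
$$

The bracket tends to infinity at both ends of the range, so the minimum is attained. At the minimizer $t$ the derivative vanishes, and $G=(tI-H)^{-1}$ satisfies

$$
\operatorname{tr}(G^2)=n,\qquad\text{and hence}\qquad \operatorname{tr}G\le n. \tag{4}
$$

Trying $t=\ell_1(H)+1$ shows that $\ell_1(H)\le F(H)\le\ell_1(H)+2$. Replacing $t$ by $t+\|D\|$ and using Weyl's inequality shows that $F(H+D)\le F(H)+\|D\|$.

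*One update.* We claim that, for fixed $H$ and $|b|\le1/(4n)$,

$$
E\{F(H+bzz^T)\}\le F(H)+b+10\kappa nb^2. \tag{5}
$$

Put $q=b\,z^TGz$ and $r=n^{-1}z^TG^2z$, so that $bq\ge0$ and $r\ge0$. If $q\le1/2$, then $tI-H-bzz^T$ is positive definite, being congruent to $I-bG^{1/2}zz^TG^{1/2}$, whose eigenvalues are $1$ or $1-q$. By the Sherman–Morrison formula, its inverse is $G+bGzz^TG/(1-q)$. Keeping the same $t$, we see that the increment of $F$ is at most

$$
\frac{br}{1-q}=br+\frac{bqr}{1-q}\le br+2bqr.
$$

If $q>1/2$, then $b>0$ and the increment is at most $\|bzz^T\|=b\|z\|^2$. In both cases,

$$
F(H+bzz^T)-F(H)\le br+2bqr+|b|\,\|z\|^2\,1(q>1/2). \tag{6}
$$

By (3), (4) and the Cauchy–Schwarz inequality, $E(r)=1$ and $E(bqr)\le\kappa nb^2$. Also $E(q)\le1/4$ and $\operatorname{var}(q)\le\kappa nb^2$, so Chebyshev's inequality gives

$$
\pi=\operatorname{pr}(q>1/2)\le16\kappa nb^2 .
$$

Since $\|z\|^2$ has mean $n$ and variance at most $\kappa n$, the Cauchy–Schwarz inequality gives

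$$
E\{\|z\|^2\,1(q>1/2)\}\le n\pi+(\kappa n\pi)^{1/2}\le16\kappa n^2b^2+4\kappa n|b|\le8\kappa n|b|.
$$

Taking expectations in (6) proves (5).

*Summation.* We may assume that some $a_i$ is positive. Let

$$
\Delta=\sum_i a_i(z_iz_i^T-I),\qquad s=\Big(\kappa n\sum_i a_i^2\Big)^{1/2},\qquad \epsilon=4n\max_i a_i+2s.
$$

Fix a sign and put $b_i=\pm a_i/\epsilon$, so that $|b_i|\le1/(4n)$. Start from $F(0)\le2$ and apply (5) to each $z_i$, conditionally on its predecessors. This gives

$$
E\Big\{\ell_1\Big(\sum_i b_iz_iz_i^T\Big)\Big\}\le2+\sum_i b_i+10s^2/\epsilon^2 .
$$

Subtracting $\sum_i b_i$ and multiplying by $\epsilon$, we obtain

$$
E\{\ell_1(\pm\Delta)\}\le2\epsilon+10s^2/\epsilon\le8n\max_i a_i+9s.
$$

The entry $\Delta_{11}$ lies between the extreme eigenvalues of $\Delta$, so $\|\Delta\|\le\ell_1(\Delta)+\ell_1(-\Delta)+|\Delta_{11}|$. Finally, $E(\Delta_{11}^2)\le\kappa\sum_i a_i^2\le s^2$. ∎

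### S3. Proof of Theorem 1

Let $z_k^T$ be the $k$th row of $Z$, and put

$$
y_k=p^{-1/2}X^Te_k=(c_k/n)^{1/2}z_k,\qquad Y=(y_1,\ldots,y_m),\qquad C=\mathrm{diag}(c_1,\ldots,c_m).
$$

The numbers $\mu_v=d_v/\gamma$ $(v\le n)$ are the eigenvalues of

$$
T=p^{-1}X^TX=I+YY^T+R,\qquad R=\sum_{i>m}\frac{\lambda_i}{p}z_iz_i^T-I.
$$

The weights $a_i=\lambda_i/p$ $(i>m)$ satisfy $\sum_i a_i\to1$ and, by Condition 3, $n\max_i a_i\to0$. Hence $n\sum_i a_i^2\to0$, and Lemma 1 gives the first of the bounds

$$
E\|R\|\to0,\qquad E\|Y^TY-C\|\le mc_1(\kappa/n)^{1/2}. \tag{7}
$$

The second holds because each entry of $Y^TY-C$ has mean zero and variance at most $\kappa c_1^2/n$.

*Eigenvalues.* The eigenvalues of $YY^T$ are those of $Y^TY$ followed by zeros. By Weyl's inequality,

$$
|\mu_v-1-c_v|\le\|R\|+\|Y^TY-C\|\quad(v\le m),\qquad |\mu_v-1|\le\|R\|\quad(m<v\le n). \tag{8}
$$

Since $d_v/\lambda_v=\mu_v/c_v$, all the eigenvalue assertions in (i) and (ii) follow from (7) and (8).

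*Eigenvectors.* With probability tending to one, $\mu_n>0$. Then $h=(p\mu_v)^{-1/2}X^Tu_v$ is a unit vector with $Th=\mu_vh$, and

$$
y_k^Th=\mu_v^{1/2}\langle e_k,u_v\rangle\qquad(k\le p). \tag{9}
$$

In case (ii), this gives $\langle e_v,u_v\rangle^2\le\|y_v\|^2/\mu_v\to0$, because $E(\|y_v\|^2)=c_v\le c_1\to0$.

In case (i), fix $v\le m$ and put $x=Y^Th$ and $\theta=\mu_v-1=c_v+o_P(c_v)$. The equation $Th=\mu_vh$ reads

$$
Yx=\theta h-Rh. \tag{10}
$$

Multiplying (10) by $h^T$ gives $\|x\|^2=\theta-h^TRh=c_v+o_P(c_v)$. By (9), this is the second limit in (1).

Multiplying (10) by $Y^T$ gives $(Y^TY-\theta I)x=-Y^TRh=o_P(c_v^{1/2})$. By (7), it follows that $(C-c_vI)x=o_P(c_v^{3/2})$, that is,

$$
(c_k/c_v-1)\,x_k=o_P(c_v^{1/2})\qquad(k\le m). \tag{11}
$$

For distinct spikes, (9) and (11) give $\langle e_k,u_v\rangle\to0$ for every $k\le m$ other than $v$. Hence (1) implies (2). ∎

### S4. Proof of Proposition 1

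*Sufficiency.* We sharpen (11) by the usual reduction to an $m\times m$ matrix, as in Paul (2007). Let $c>0$ be a constant lower bound for $c_m$. The event $\Omega=\{\|R\|\le c/4,\ \theta\ge c/2\}$ has probability tending to one. On $\Omega$, define

$$
K=I-R/\theta,\qquad M=Y^TK^{-1}Y,\qquad g=n^{-1}\operatorname{tr}(K^{-1}).
$$

Here $K$ is positive definite, $g\ge2/3$, and (10) gives $Mx=\theta x$. The $v$th eigenvalue of $T-\mu_vI=YY^T-\theta K$ is zero. By Sylvester's law of inertia, so is that of $K^{-1/2}YY^TK^{-1/2}-\theta I$. Therefore $\ell_v(M)=\theta$.

Expanding $K^{-1}$ as a geometric series gives

$$
M-gC=\sum_{j\ge0}\theta^{-j}D_j,\qquad D_j=Y^TR^jY-n^{-1}\operatorname{tr}(R^j)\,C.
$$

The matrices $Y$ and $R$ are independent. Given $R$, each entry of $D_j$ has mean zero and variance at most $\kappa c_1^2\|R\|^{2j}/n$. This follows from (3) on the diagonal, and from $E\{(z_k^TAz_l)^2\}=\operatorname{tr}(A^2)$ off it. Thus

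$$
E(\|M-gC\|\,1_\Omega)\le\sum_{j\ge0}(2/c)^jE\{\|D_j\|\,1(\|R\|\le c/4)\}\le2mc_1(\kappa/n)^{1/2}.
$$

Weyl's inequality gives $|\theta-gc_v|\le\|M-gC\|$. Together with $Mx=\theta x$, this yields

$$
g\,\|(C-c_vI)x\|\le2\|M-gC\|\,\|x\|.
$$

The right side of (11) can therefore be replaced by $O_P(n^{-1/2}c_v^{1/2})$, and (2) follows as before.

*Necessity.* Let the data be Gaussian, so that $u_v$ is almost surely unique up to sign. Suppose that, for some $k\le m$ other than $v$, the ratio $\rho=c_k/c_v$ satisfies $n^{1/2}|\rho-1|=O(1)$ along a subsequence. Let $P$ be the law of $X$, and $Q$ its law after the reflection that exchanges $e_k$ and $e_v$. Their Kullback–Leibler divergence is $n(\rho-1)^2/(2\rho)$, which is bounded along the subsequence.

Let $B$ be the event $|\langle e_v,u_v\rangle|>|\langle e_k,u_v\rangle|$. If (2) held, then (1) would give $P(B)\to1$, and hence $Q(B)\le1-P(B)\to0$. By Jensen's inequality, the divergence is at least $-P(B)\log Q(B)-\log2$, which would tend to infinity. This is a contradiction. ∎

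### S5. Proof of Theorem 2

The vectors $p_v$ and $\hat p_v$ are positive multiples of $y_v$ and $h$. By (2) and (7)–(9), $y_v^Th/\|y_v\|\to1$, so the unit vectors $h$ and $y_v/\|y_v\|$ differ by $o_P(1)$. Centring changes each of them by $o_P(1)$, because $n^{-1}\sum_jz_{vj}\to0$. Hence $\mathrm{corr}(p_v,\hat p_v)\to1$.

Permuting the observations leaves $S$ unchanged, so the entries of $\hat p_v$ are exchangeable. By (7) and (8),

$$
E(\hat p_{vj}^2)/\lambda_v=E(d_v)/\lambda_v=(c_v+1)/c_v+o(1).
$$

Independence of the new observation gives

$$
E(\hat q_v^2)/\lambda_v=E\Big\{\sum_{k=1}^p(c_k/c_v)\langle e_k,u_v\rangle^2\Big\}.
$$

The sum is bounded by $c_1/c_m$, and its terms with $k>m$ total at most $c_{m+1}/c_v=o(1)$. By (1) and (2), it equals $c_v/(c_v+1)+o_P(1)$. Its expectation is therefore $c_v/(c_v+1)+o(1)$, and taking the ratio of the two displays completes the proof. ∎

## References

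Allen-Zhu Z, Liao Z, Orecchia L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. 2015; arXiv:1506.04838.

Bai ZD, Yin YQ. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann Probab. 1993; 21:1275–1294.

Baik J, Silverstein JW. Eigenvalues of large sample covariance matrices of spiked population models. J Multivariate Anal. 2006; 97:1382–1408.

Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. SIAM J Comput. 2012; 41:1704–1721.

Chafaï D, Tikhomirov K. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab Theory Related Fields. 2018; 170:847–889.

Chen BB, Pan GM. Convergence of the largest eigenvalue of normalized sample covariance matrices when p and n both tend to infinity with their ratio converging to zero. 2012; arXiv:1211.5479.

Fan J, Wang W. Asymptotics of empirical eigen-structure for ultra-high dimensional spiked covariance model. 2015; arXiv:1502.04733.

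Johnstone IM. On the distribution of the largest eigenvalue in principal components analysis. Ann Statist. 2001; 29:295–327.

Jung S, Marron JS. PCA consistency in high dimension, low sample size context. Ann Statist. 2009; 37:4104–4130.

Lee S, Zou F, Wright FA. Convergence of sample eigenvalues, eigenvectors, and principal component scores for ultra-high dimensional data. Biometrika. 2014; 101:484–490.

Marčenko V, Pastur L. Distribution of eigenvalues for some sets of random matrices. Sbornik: Mathematics. 1967; 1:457–483.

Paul D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist Sinica. 2007; 17:1617–1642.

Seo W. Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. 2026; arXiv:2604.26178.

Shen D, Shen H, Marron JS. A general framework for consistency of principal component analysis. J Mach Learn Res. 2016; 17:1–34.

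Shen D, Shen H, Zhu H, Marron JS. Surprising asymptotic conical structure in critical sample eigen-directions. 2013; arXiv:1303.6171.

Srivastava N, Vershynin R. Covariance estimation for distributions with 2+ε moments. Ann Probab. 2013; 41:3081–3111.

Webb M, Lynch-Davies M. Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. 2026; arXiv:2612.40048.

Yata K, Aoshima M. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. J Multivariate Anal. 2012; 105:193–215.
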